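\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Stochastic Approximation with Two Time Scales:\\ Balance Laws and Selection of Invariant Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the fast iterates of a two time scale scheme do not converge, the slow drift is averaged over invariant measures of the fast dynamics. We narrow down which measures can occur. They obey a balance law for each Lyapunov function of the fast dynamics. If the step sizes satisfy $b(n)=o(a(n)^{2-1/(m+2)})$, they are also stationary against test functions with poles of order $m$ on non-attracting sets excited by the noise. This condition is sharp for every $m\geq 1$.
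\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the coupled iterations in $\R^d\times\R^s$
\begin{equation}\label{SA}
\begin{aligned}
x(n+1) &= x(n) + a(n)[h(x(n),y(n),Z(n)) + M(n+1)], \\
y(n+1) &= y(n) + b(n)[g(x(n),y(n),Z(n)) + M'(n+1)],
\end{aligned}
\end{equation}
with all processes adapted to a filtration $\{\F_n\}$. Write $w=(x,y)$ and $E_n=E[\,\cdot\,|\F_n]$. We assume throughout:
\begin{enumerate}
\item $Z(n)$ takes values in a finite set, and $P(Z(n+1)=z'|\F_n)=P_{w(n)}(Z(n),z')$, where each stochastic matrix $P_w$ is irreducible, with stationary law $\pi_w$. The maps $h,g,P_w$ are locally Lipschitz in $w$.

\item $E_nM(n+1)=0$, $E_nM'(n+1)=0$, and $E_n[\|M(n+1)\|^2+\|M'(n+1)\|^2]\leq K(1+\|w(n)\|^2)$.

\item The step sizes are positive and deterministic, and satisfy the Robbins-Monro conditions
$$\sum_n a(n)=\sum_n b(n)=\infty,\qquad \sum_n (a(n)^2+b(n)^2)<\infty .$$
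Both $a(n)$ and $r(n):=b(n)/a(n)$ are nonincreasing, and $r(n)\to0$.

\item $\sup_n\|w(n)\|<\infty$ a.s.
\end{enumerate}

The ODE approach \cite{Benaim}, \cite{BorkarBook} studies \eqref{SA} through the averaged fields $\bar h(w)=\sum_z\pi_w(z)h(w,z)$ and $\bar g(w)=\sum_z\pi_w(z)g(w,z)$. Because $r(n)\to0$, the first iteration follows the \textit{fast ODE}
\begin{equation}\label{fastODE}
\dot x=\bar h(x,y),\qquad y \text{ fixed}.
\end{equation}
If this has a globally asymptotically stable equilibrium $\lambda(y)$, Lipschitz in $y$, the second iteration follows $\dot y=\bar g(\lambda(y),y)$; see \cite{Borkar2T}, \cite{Karmakar}. Set-valued attractors are treated in \cite{Yaji}. Hybrid systems are treated in \cite{Teel}, where the slow drift is replaced by its convex hull over the possible limits of the fast iterates.

Borkar \cite{General} makes no convergence assumption on \eqref{fastODE}. Let $J_y$ be the set of its compactly supported invariant probability measures. The main result of \cite{General}, Theorem 4.3, says that the limit trajectories of the slow iterates a.s.\ lie in an internally chain transitive invariant set of
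\begin{equation}\label{oldDI}
\dot y\in H(y):=\Big\{\int\bar g(x,y)\,\eta(dx):\eta\in J_y\Big\}.
\end{equation}
The deterministic form of this inclusion is due to Artstein and Vigodner \cite{AV}. It allows any element of $J_y$ at any instant, whatever the past, and it depends neither on the martingale noise nor on the step sizes. Section 5 of \cite{General} asks for a principle that selects a smaller set of measures. We prove two such principles for the measure $\eta_t$ in use at slow time $t$.

The first is a \textit{balance law} (Theorem \ref{balance}), which needs no further hypotheses. Every $C^2$ function $V(x,y)$ that is nonincreasing along \eqref{fastODE} takes a single value $v(t)$ on the support of $\eta_t$, and
$$dv(t)\leq\Big(\int\langle\nabla_yV,\bar g\rangle\,d\eta_t\Big)dt .$$
In particular, first integrals of \eqref{fastODE} become additional slow variables.

The second is a \textit{selection by the noise} (Theorem \ref{select}). Invariance means that $\int\langle\nabla_xU,\bar h\rangle\,d\eta=0$ for smooth $U$. We extend this identity to functions $U$ with a pole of order $m$ on a non-attracting set excited by the noise, provided that
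\begin{equation}\label{sep}
b(n)=o\big(a(n)^{\kappa_m}\big),\qquad \kappa_m:=2-\frac1{m+2}.
\end{equation}
Since $\kappa_m<2$, this is compatible with the Robbins-Monro conditions for every $m$.

Our main result, Theorem \ref{main}, replaces \eqref{oldDI} by the smaller inclusion that these two principles define. It rules out degenerate saddle points (Corollary \ref{traps}). For integrable fast dynamics with a twist condition, nondegenerate noise and $b(n)=o(a(n)^{5/3})$, it gives a single ODE in spite of resonances (Corollary \ref{integrable}). For every $m\geq1$, the theorem becomes false if $o$ is replaced by $O$ in \eqref{sep} (Theorem \ref{sharp}). Thus every exponent in $[5/3,2)$ is a threshold at which the almost sure limit of some Lipschitz scheme changes.

Several ideas are borrowed. Treating first integrals as slow variables is classical in deterministic averaging \cite{AKN}, and is combined with invariant measures in \cite{AKST}. Our proof of the balance law is an almost supermartingale argument in the manner of \cite{RS}. Cutting off a corrector near a small divisor is also classical \cite{AKN}, but deterministic multifrequency averaging holds only for most initial conditions. Freidlin and Wentzell \cite{FW} show that noise removes the effect of resonances when it is of order one on the slow time scale. That corresponds to $b(n)\asymp a(n)^2$, which the Robbins-Monro conditions exclude. Our excitation condition is of the kind used in \cite{Pemantle} for the avoidance of linearly unstable points. That the behavior at a degenerate equilibrium depends on the step size exponent was shown, for a scalar recursion on one time scale, in \cite{Karatapanis}.

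\begin{remark}
Monotonicity of the step sizes is not assumed in \cite{General}, but some regularity is needed even for \eqref{oldDI}. Take $Z(n)=(-1)^n$, $h=-x$, $g=z-y$, no martingale noise, $a(n)=(n+3)^{-2/3}$ and $b(n)=(2+(-1)^n)/(n+3)$. Then $y(n+2)-y(n)=(2-4y(n))/n+O(n^{-2})$. So $y(n)\to1/2$, whereas $H(y)=\{-y\}$.
\end{remark}

\section{Preliminaries}

For a $C^1$ function $f$ on $\R^{d+s}$, put
$$\LL f=\langle\nabla_xf,\bar h\rangle,\qquad \GG f=\langle\nabla_yf,\bar g\rangle .$$
These operators act componentwise on vector valued functions. A \textit{Lyapunov function} is a $V\in C^2(\R^{d+s})$ with $\LL V\leq0$. It is a \textit{first integral} if $\LL V=0$. The letter $C$ denotes an a.s.\ finite constant that may depend on the sample path but not on the time index.

We use two standard facts \cite{Neveu}. A series of martingale differences converges a.s.\ on the event that its conditional variances are summable. An adapted nonnegative series converges a.s.\ on the event that its conditional means are summable.

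We first remove the Markov noise by the Poisson equation, as in \cite{BMP}. Let $F=(h,g)$, $\bar F=(\bar h,\bar g)$, and let $A(n)$ be the diagonal matrix that multiplies $x$ by $a(n)$ and $y$ by $b(n)$. By irreducibility,
$$\hat F(w,\cdot):=(\mathrm{Id}-P_w+\ind\pi_w)^{-1}\big(F(w,\cdot)-\bar F(w)\big)$$
is well defined and solves $\hat F-P_w\hat F=F-\bar F$. The maps $\pi_w,\bar F,\hat F$ are locally Lipschitz in $w$. The total noise is the martingale difference
$$\Xi(n+1)=(M(n+1),M'(n+1))+\hat F(w(n),Z(n+1))-E_n\hat F(w(n),Z(n+1)).$$
Let $\xi(n+1)$ be its $x$-component. Fix a continuous map $Q:\R^{d+s}\to\R^{d\times d}$ such that, a.s.,
\begin{equation}\label{excite}
E_n|\langle p,\xi(n+1)\rangle|\geq\|Q(w(n))p\|\qquad\text{for all } p\in\R^d,\ n\geq0 .
\end{equation}
This is no restriction, since $Q=0$ is allowed. If $M(n+1)$ and $Z(n+1)$ are conditionally independent given $\F_n$, then by Jensen's inequality it suffices that $M(n+1)$ satisfy \eqref{excite}.

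\begin{lemma}\label{normal}
There is an adapted sequence $\tw(n)$ such that, a.s., $\tw(n)-w(n)\to0$ and
$$\tw(n+1)=\tw(n)+\Delta(n)+\varepsilon(n),\qquad\sum_n\|\varepsilon(n)\|<\infty .$$
Here $\Delta(n)$ is $\F_{n+1}$-measurable and has the following properties.
\begin{enumerate}
\item[(i)] $E_n\Delta(n)=A(n)\bar F(\tw(n))$ and $E_n\|\Delta(n)\|^2\leq Ca(n)^2$.
\item[(ii)] $\|\Delta(n)\|$ has an $\F_n$-measurable upper bound that is a.s.\ bounded in $n$.
\item[(iii)] For $\F_n$-measurable $p=(p_x,p_y)$,
$$E_n|\langle p,\Delta(n)\rangle|\geq\tfrac12a(n)\big(\|Q(\tw(n))p_x\|-o(1)\|p\|\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tw(n)=w(n)+A(n)\hat F(w(n),Z(n))$, so that $\|\tw(n)-w(n)\|\leq Ca(n)$. The Poisson equation gives
\begin{align*}
\tw(n+1)-\tw(n)={}&A(n)[\bar F(w(n))+\Xi(n+1)]\\
&+A(n+1)\hat F(w(n+1),Z(n+1))-A(n)\hat F(w(n),Z(n+1)).
\end{align*}
Since $E_n\|\Xi(n+1)\|^2\leq C$, we have $\sum_na(n)^2\|\Xi(n+1)\|^2<\infty$ a.s. The second line is bounded by
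$$C\|A(n+1)-A(n)\|+Ca(n)^2(1+\|\Xi(n+1)\|),$$
which is summable because $a(n)$ and $b(n)$ are monotone. The terms $A(n)[\bar F(w(n))-\bar F(\tw(n))]=O(a(n)^2)$ are summable too.

Let $\Xi'(n+1)$ be $\Xi(n+1)\ind\{a(n)\|\Xi(n+1)\|\leq1\}$ minus its conditional mean. Then $a(n)\|\Xi'(n+1)\|\leq2$ and
\begin{equation}\label{trunc}
\|\Xi(n+1)-\Xi'(n+1)\|\leq a(n)\big(\|\Xi(n+1)\|^2+E_n\|\Xi(n+1)\|^2\big).
\end{equation}
Set $\Delta(n)=A(n)[\bar F(\tw(n))+\Xi'(n+1)]$. The remainder $\varepsilon(n)$ is then absolutely summable, and (i) and (ii) hold.

For (iii), let $X=\langle p,\Delta(n)\rangle$ and note that $E_n|X|\geq\frac12E_n|X-E_nX|$. By \eqref{trunc}, $X-E_nX$ differs from $a(n)\langle p_x,\xi(n+1)\rangle$ by a term of conditional $L^1$ norm at most $C(a(n)^2+b(n))\|p\|$. Now use \eqref{excite} and the continuity of $Q$.
\end{proof}

From now on, a function appearing in the $k$th term of a sum is evaluated at $\tw(k)$. Call a deterministic sequence $f_n\in C^2(\R^{d+s})$ \textit{tame} if, for every ball $B$,
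$$\sup_n\sup_B\|\nabla f_n\|<\infty,\qquad\sum_n\sup_B|f_{n+1}-f_n|<\infty .$$
Its second derivatives need not be bounded in $n$. They enter through
$$\theta_k:=E_k\big[f_k(\tw(k)+\Delta(k))-f_k(\tw(k))-\langle\nabla f_k(\tw(k)),\Delta(k)\rangle\big].$$
By Lemma \ref{normal}, there is a random ball $B$, not depending on $\{f_n\}$, such that
\begin{equation}\label{theta}
|\theta_k|\leq Ca(k)^2\sup_B\|\nabla^2f_k\| .
\end{equation}

\begin{lemma}\label{ito}
If $\{f_n\}$ is tame, then $f_n(\tw(n))-\sum_{k<n}\big(a(k)\LL f_k+b(k)\GG f_k+\theta_k\big)$ converges a.s.
\end{lemma}

\begin{proof}
The increment $f_{k+1}(\tw(k+1))-f_k(\tw(k))$ differs from $f_k(\tw(k)+\Delta(k))-f_k(\tw(k))$ by at most $\sup_B|f_{k+1}-f_k|+C\|\varepsilon(k)\|$, which is summable. The latter increment has conditional mean $a(k)\LL f_k+b(k)\GG f_k+\theta_k$. Its conditional variance is at most $Ca(k)^2$ because the gradients are bounded. So the centered increments form a convergent series.
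\end{proof}

Let $t(n)=\sum_{k<n}b(k)$ and $[t]=\max\{n:t(n)\leq t\}$, with $[t]=0$ for $t<0$. Put $\bar w(t)=(\bar x(t),\bar y(t))=w([t])$. We call $(y(\cdot),\eta_\cdot)$ a \textit{limit pair} along $\tau_j\to\infty$ if, on each bounded interval of $\R$,
$$\bar y(\tau_j+\cdot)\to y(\cdot)\ \text{ uniformly},\qquad dt\,\delta_{\bar x(\tau_j+t)}(dx)\to dt\,\eta_t(dx)\ \text{ weakly}.$$
Since $y(n+1)-y(n)\to0$ a.s., linear interpolation of $y(n)$ gives the same limits. Write $\eta_t(\varphi)=\int\varphi(x,y(t))\,\eta_t(dx)$. For continuous $\varphi$ and $t_1<t_2$,
\begin{equation}\label{young}
\int_{t_1}^{t_2}\eta_t(\varphi)\,dt=\lim_{j\to\infty}\sum_{k=[\tau_j+t_1]}^{[\tau_j+t_2]-1}b(k)\varphi .
\end{equation}
A \textit{window} is a set $W=\{n,\dots,n'-1\}$ with $t(n')-t(n)\leq1$. For sums over windows, $o(1)$ and $O(1)$ are meant uniformly as $n\to\infty$. By \eqref{young},
\begin{equation}\label{transfer}
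\sum_Wb(k)\varphi\leq o(1)\quad\Longrightarrow\quad\eta_t(\varphi)\leq0\ \text{ for a.e.\ } t,\text{ for every limit pair}.
\end{equation}

The next lemma recovers the averaging result of \cite{General}.

\begin{lemma}\label{basic}
Almost surely, every sequence $\tau_j\to\infty$ has a subsequence along which a limit pair exists. For every limit pair, $y(\cdot)$ is Lipschitz, and $\dot y(t)=\eta_t(\bar g)$ and $\eta_t\in J_{y(t)}$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Lemma \ref{ito}, applied to the coordinates of $y$, shows that $y(n)-\sum_{k<n}b(k)\bar g$ converges. The theorems of Arzel\`a-Ascoli and Prohorov, followed by disintegration, give limit pairs. The equation for $y(\cdot)$ follows from \eqref{young}.

For $f\in C^2(\R^d)$, the sequence $f_n=r(n)f$ is tame and tends to zero. Also $a(k)\LL f_k=b(k)\LL f$, $\GG f_k=0$ and $\sum_k|\theta_k|<\infty$. Hence $\sum_Wb(k)\LL f=o(1)$. Use \eqref{transfer} for a countable set of $f$ that is dense in the $C^1_{loc}$ topology. For a.e.\ $t$, we obtain $\eta_t(\LL f)=0$ for all $f$. By \cite{Echeverria}, a compactly supported probability measure with this property is invariant for the locally Lipschitz field $\bar h(\cdot,y(t))$.
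\end{proof}

\section{Asymptotics for the fast time scale}

A \textit{ridge} is a pair $(V,R)$, where $V$ is a Lyapunov function and $R=(R_1,\dots,R_l)$ is a $C^2$ map on $\R^{d+s}$ such that
$$\LL\|R\|\geq\LL V\qquad\text{on }\{R\neq0\}.$$
In other words, $V-\|R\|$ is a nonsmooth Lyapunov function with a crest along $\{R=0\}$. Examples are $(0,R)$ when the $R_i$ are first integrals, $(0,R)$ when $\|R\|$ is nondecreasing along \eqref{fastODE}, and $(V,V)$. On $\{R\neq0\}$, define
$$D=\LL\|R\|-2\LL V .$$
Then $D\geq|\LL V|$ and $D\geq\big|\LL\|R\|\big|$. We measure the excitation of the ridge by
$$q(w)=\max_i\|Q(w)\nabla_xR_i(w)\| .$$

Let $m>0$. A $C^2$ function $U$ on $\{R\neq0\}$ has a \textit{pole of order at most $m$} if $\|R\|^{m+j}\|\nabla^jU\|$ is bounded on bounded sets for $j=0,1,2$. Let $\CC_m$ be the set of continuous $\varphi:\R^{d+s}\to\R$ for which there are a ridge and such a $U$ with
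\begin{equation}\label{cone}
\varphi\leq\LL U+\|R\|^{-m-1}D\ \text{ on }\{R\neq0\},\qquad q>0\ \text{ on }\{R=0,\ \varphi>0\}.
\end{equation}
Define
$$J_y^m=\Big\{\eta\in J_y:\int\varphi(x,y)\,\eta(dx)\leq0\ \text{ for all }\varphi\in\CC_m\Big\}.$$
For instance, if $q>0$ on $\{R=0\}$ and $\LL U$ extends continuously to that set, then the extension has mean zero under every $\eta\in J^m_y$. An invariant measure carried by $\{R=0\}$ need not have this property.

The first step bounds the time spent very near a ridge. It is a discrete version of the estimate of local time by Tanaka's formula.

\begin{lemma}\label{localtime}
Let $(V,R)$ be a ridge, and let $\rho(n)\downarrow0$ be deterministic with $a(n)/\rho(n)\to0$. Almost surely, for every $\delta>0$,
$$\sum_Wa(k)D\,\ind\{\|R\|\geq\rho(k)\}=O(1),\qquad\sum_W\frac{a(k)^2}{\rho(k)}\ind\{\|R\|\leq2\rho(k),\ q\geq\delta\}=O(1).$$
\end{lemma}

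\begin{proof}
Let $\psi_\rho(e)=(\|e\|^2+\rho^2)^{1/2}$. This function is convex in $e$ and $1$-Lipschitz in $(e,\rho)$. So $f_n=\psi_{\rho(n)}(R)-2V$ is tame. With $\vartheta=\|R\|/\psi_{\rho(k)}(R)\in[0,1]$, we have
\begin{equation}\label{drift}
\LL f_k=\vartheta D-2(1-\vartheta)\LL V\geq2^{-1/2}D\,\ind\{\|R\|\geq\rho(k)\},
\end{equation}
where terms containing $D$ are read as zero on $\{R=0\}$.

The Hessian of $\psi_\rho$ is at least $\rho^2\psi_\rho^{-3}\,\mathrm{Id}$, hence at least $(32\rho)^{-1}\mathrm{Id}$ when $\|e\|\leq3\rho$. By convexity, for all $e$ and $X$,
\begin{equation}\label{convex}
\psi_\rho(e+X)-\psi_\rho(e)-\langle\nabla\psi_\rho(e),X\rangle\geq\frac{\min(\|X\|,\rho)^2}{64\rho}\,\ind\{\|e\|\leq2\rho\}.
\end{equation}
Take $e=R(\tw(k))$ and $X=\nabla R(\tw(k))\Delta(k)$. Then $R(\tw(k)+\Delta(k))=e+X+O(\|\Delta(k)\|^2)$. If $k$ is large and $q(\tw(k))\geq\delta$, Lemma \ref{normal} gives
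$$E_k\min(\|X\|,\rho(k))\geq E_k\|X\|-\frac{E_k\|X\|^2}{\rho(k)}\geq\frac{\delta a(k)}4 .$$
Use \eqref{convex}, Jensen's inequality, the Lipschitz property of $\psi_\rho$, and Taylor's formula for $V$. For large $k$, they yield
\begin{equation}\label{lower}
\theta_k\geq\frac{\delta^2a(k)^2}{1024\,\rho(k)}\ind\{\|R\|\leq2\rho(k),\ q\geq\delta\}-Ca(k)^2 .
\end{equation}
Both $f_k$ and $\GG f_k$ are bounded along the iterates. So Lemma \ref{ito} gives $\sum_W(a(k)\LL f_k+\theta_k)=O(1)$. Inserting \eqref{drift} and \eqref{lower} proves both claims.
\end{proof}

\begin{theorem}\label{select}
Let $m>0$ and assume \eqref{sep}. Almost surely, every limit pair satisfies $\eta_t\in J^m_{y(t)}$ for a.e.\ $t$.
\end{theorem}

\begin{proof}
The set $\CC_m$ is separable for locally uniform convergence, and the $\eta_t$ are compactly supported. By Lemma \ref{basic} and \eqref{transfer}, it is enough to fix $\varphi\in\CC_m$ and show that $\sum_Wb(k)\varphi\leq o(1)$ a.s.

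Let $V,R,U$ be as in \eqref{cone}. Fix an integer $\Lambda\geq1$ and put $\rho(n)=\Lambda a(n)^{1/(m+2)}$. Lemma \ref{localtime} applies to this sequence. By \eqref{sep},
\begin{equation}\label{scales}
\epsilon_n:=\frac{r(n)}{\rho(n)^{m+1}}\to0,\qquad\frac{b(n)\rho(n)}{a(n)^2}\to0,\qquad\frac{a(n)}{\rho(n)^{m+2}}=\Lambda^{-m-2}.
\end{equation}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $U_\rho=U\chi(\|R\|/\rho)$, extended by zero on $\{R=0\}$. This is a $C^2$ function. On any fixed ball, for $\rho\leq1$,
\begin{equation}\label{cutoff}
\|\nabla^jU_\rho\|\leq C\rho^{-m-j}\quad(j=0,1,2),\qquad|\partial_\rho U_\rho|\leq C\rho^{-m-1}.
\end{equation}

Let $f_n=r(n)U_{\rho(n)}$. On any ball, $|f_n|+\|\nabla f_n\|\leq C\epsilon_n$ for large $n$. Once $\rho(n)\leq1$ and $\epsilon_n,\epsilon_{n+1}\leq1$, we also have
\begin{align*}
|f_{n+1}-f_n|&\leq(r(n)-r(n+1))|U_{\rho(n)}|+r(n+1)|U_{\rho(n+1)}-U_{\rho(n)}|\\
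&\leq C\int_{r(n+1)}^{r(n)}u^{-m/(m+1)}du+C(\rho(n)-\rho(n+1)).
\end{align*}
This is summable, so $\{f_n\}$ is tame. By \eqref{theta}, \eqref{scales} and \eqref{cutoff}, $|\theta_k|\leq C\Lambda^{-m-2}b(k)$ for large $k$, with $C$ independent of $\Lambda$. Since $f_k$ and $\GG f_k$ tend to zero along the iterates, Lemma \ref{ito} gives
$$\sum_Wa(k)\LL f_k\leq C\Lambda^{-m-2}+o(1).$$

Write $\chi_k=\chi(\|R\|/\rho(k))$ and $\chi'_k=\chi'(\|R\|/\rho(k))$. From \eqref{cone} and $\big|\LL\|R\|\big|\leq D$,
$$a(k)\LL f_k=b(k)\chi_k\LL U+\frac{b(k)}{\rho(k)}U\chi'_k\,\LL\|R\|\geq b(k)\chi_k\varphi-C\epsilon_ka(k)D\,\ind\{\|R\|\geq\rho(k)\}.$$
By the first bound in Lemma \ref{localtime}, the last term sums to $o(1)$ over a window. Hence
\begin{equation}\label{far}
\sum_Wb(k)\chi_k\varphi\leq C\Lambda^{-m-2}+o(1).
\end{equation}

It remains to treat the iterates near the ridge. Fix $\delta>0$ and a closed ball containing all $\tw(k)$. By compactness and the second condition in \eqref{cone}, there is $\delta'>0$ such that $q\geq\delta'$ at all points of the ball where $\|R\|\leq\delta'$ and $\varphi\geq\delta$. So, for late windows,
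\begin{equation}\label{near}
\sum_Wb(k)(1-\chi_k)\varphi\leq\delta+C\sum_Wb(k)\ind\{\|R\|\leq2\rho(k),\ q\geq\delta'\}=\delta+o(1).
\end{equation}
The last step uses $b(k)=o(a(k)^2/\rho(k))$ and the second bound in Lemma \ref{localtime}. Add \eqref{far} and \eqref{near}, and let $\delta\to0$ and then $\Lambda\to\infty$.
\end{proof}

\section{Asymptotics for the slow time scale}

Theorem \ref{select} restricts $\eta_t$ at each time separately. The next result links different times. It uses neither \eqref{sep} nor any excitation.

\begin{theorem}\label{balance}
Almost surely, the following holds for every limit pair and every Lyapunov function $V$. There is a function $v:\R\to\R$ such that
$$\eta_t\{x:V(x,y(t))=v(t)\}=1\quad\text{for a.e.\ }t,$$
and the function
\begin{equation}\label{law}
t\mapsto v(t)-\int_0^t\eta_{t'}(\GG V)\,dt'
\end{equation}
is nonincreasing. If $V$ is a first integral, then \eqref{law} is constant, and $V(\bar w(\tau_j+\cdot))\to v$ locally uniformly along the sequence defining the pair.
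\end{theorem}

\begin{proof}
Apply Lemma \ref{ito} with $f_n=V$. Here $\sum_k|\theta_k|<\infty$ and $\LL V\leq0$. So, a.s., for windows $W=\{n,\dots,n'-1\}$,
\begin{equation}\label{almost}
V(\tw(n'))-V(\tw(n))-\sum_Wb(k)\GG V\leq o(1).
\end{equation}
On a bounded sample path, \eqref{almost} is preserved under $C^1_{loc}$ limits of $V$. The Lyapunov functions form a separable set in that topology. Hence \eqref{almost} holds for all of them outside a single null set.

Fix a limit pair along $\tau_j$ and put
$$G_j(t)=V(\bar w(\tau_j+t))-\int_0^t\GG V(\bar w(\tau_j+t'))\,dt'.$$
These functions are locally uniformly bounded. By \eqref{almost}, for every $T$,
$$\limsup_{j\to\infty}\ \sup_{-T\leq t_1\leq t_2\leq T}\big(G_j(t_2)-G_j(t_1)\big)\leq0 .$$
Pass to a subsequence that converges at all rationals. Its limit extends to a nonincreasing function $G$, and the last display gives $G_j(t)\to G(t)$ at each continuity point of $G$. Thus, for all but countably many $t$,
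$$V(\bar w(\tau_j+t))\to v(t):=G(t)+\int_0^t\eta_{t'}(\GG V)\,dt'.$$
Bounded convergence and \eqref{young} give $\eta_t(V)=v(t)$ and $\eta_t(V^2)=v(t)^2$ for a.e.\ $t$. So $V$ has zero variance under $\eta_t$, which proves the first assertion.

If $V$ is a first integral, \eqref{almost} also holds for $-V$. The oscillation of $G_j$ on bounded intervals then tends to zero. Hence $G$ is constant and the convergence is locally uniform. The continuous function $v$ is determined by the pair, so the whole sequence converges.
\end{proof}

\begin{remark}
The usual arguments of the ODE approach tolerate an added bias that tends to zero. Theorem \ref{balance} does not. If $d=1$ and $h=0$, then $x$ is a first integral with $\GG x=0$. Yet a bias $r(n)\cos t(n)$ in the fast iteration makes $x(n)-\sin t(n)$ converge.
\end{remark}

Put $J^0_y=J_y$. Let $I=(I_1,\dots,I_N)$ be a finite, possibly empty, family of first integrals. For $m\geq0$ and $u=(e,y)\in\R^N\times\R^s$, consider
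\begin{equation}\label{newDI}
\dot u\in H^m_I(u):=\Big\{\int(\GG I,\bar g)(x,y)\,\eta(dx):\ \eta\in J^m_y,\ \ \eta\{x:I(x,y)=e\}=1\Big\}.
\end{equation}
The $y$-components of the vectors in $H^m_I(e,y)$ form a subset of $H(y)$.

We use the terminology of \cite{BHS}. A trajectory is a locally absolutely continuous function on $\R$ that satisfies \eqref{newDI} a.e. A compact set $L$ is invariant if each of its points lies on a trajectory contained in $L$. It is internally chain transitive if, for all $p,p'\in L$ and $\delta,T>0$, there are trajectories $u^1,\dots,u^l$ in $L$ and times $t_i>T$ with
$$\|u^1(0)-p\|\leq\delta,\qquad\|u^i(t_i)-u^{i+1}(0)\|\leq\delta\quad(i<l),\qquad\|u^l(t_l)-p'\|\leq\delta .$$
We can now state the main result. The case $m=0$ with $I$ empty is Theorem 4.3 of \cite{General}.

\begin{theorem}\label{main}
Let $m=0$, or let $m>0$ and assume \eqref{sep}. Almost surely, the following holds for every finite family $I$ of first integrals. The set $L$ of limit points of $u(n)=(I(w(n)),y(n))$ is an internally chain transitive invariant set of \eqref{newDI}. Every locally uniform limit of $u([\tau+\cdot])$ as $\tau\to\infty$ is a trajectory of \eqref{newDI} in $L$.
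\end{theorem}

\begin{proof}
By Lemma \ref{basic} and Theorem \ref{balance}, every $\tau_j\to\infty$ has a subsequence along which $u([\tau_j+\cdot])$ converges locally uniformly. The limit $(e(\cdot),y(\cdot))$ lies in $L$, is Lipschitz, and has derivative $(\eta_t(\GG I),\eta_t(\bar g))$ a.e. For a.e.\ $t$, the measure $\eta_t$ is carried by $\{I(\cdot,y(t))=e(t)\}$. It belongs to $J^m_{y(t)}$ by Lemma \ref{basic} or Theorem \ref{select}. So the limit is a trajectory. Choosing $\tau_j=t(n_j)$ with $u(n_j)$ tending to a given point of $L$ shows that $L$ is invariant.

Chain transitivity follows by the argument of \cite{BHS}. Fix $p,p',\delta,T$. By the subsequence property just proved, for all large $\tau$ the function $u([\tau+\cdot])$ is within $\delta/2$ on $[0,2T]$ of some limit trajectory. Choose a large $\tau$ and $\tau'>\tau+T$ such that $u([\tau])$ and $u([\tau'])$ are within $\delta/2$ of $p$ and $p'$ respectively. Divide $[\tau,\tau']$ into intervals with lengths in $(T,2T]$. The corresponding limit trajectories form the required chain.
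\end{proof}

\section{Consequences and sharpness}

The balance law alone can settle cases that \eqref{oldDI} leaves open. Let $d=s=2$, fix $c\in\R^2\setminus\{0\}$, and take
$$\bar h=(y_2-x_2,\ x_1-y_1),\qquad\bar g=x-2y+\|x-y\|\,c .$$
The fast ODE is gradient descent-ascent for a bilinear game, and its orbits are circles about $y$. Here $H(y)=\{-y+\lambda c:\lambda\geq0\}$, so \eqref{oldDI} has a whole ray of rest points. With $I=\|x-y\|^2$ and $m=0$, \eqref{newDI} becomes
$$\dot e=-2e,\qquad\dot y=-y+\sqrt e\,c .$$
Its only bounded trajectory is zero. So, under our standing assumptions, $w(n)\to0$ a.s.

The next corollary excludes equilibria that may have no unstable eigenvalue.

\begin{corollary}\label{traps}
Let $V$ be a Lyapunov function with $\LL V(x,y_0)<0$ for all $x\neq x_0$ near $x_0$. Let $S$ be a $C^2$ map near $w_0=(x_0,y_0)$, with $S(w_0)=0$ and $Q(w_0)\nabla_xS_i(w_0)\neq0$ for some $i$. Suppose that, for some $m,c>0$, one of the following holds near $w_0$:
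\begin{enumerate}
\item[(a)] $\langle S,\LL S\rangle\geq c\|S\|^{m+2}$;
\item[(b)] $S$ is scalar and $\LL S\geq c|S|^{m+1}$.
\end{enumerate}
Then some neighborhood of $x_0$ is null for all $\eta\in J^m_y$ and all $y$ near $y_0$.
\end{corollary}

\begin{proof}
Take a smooth cutoff $\zeta=\zeta_1(x)\zeta_2(y)$ with values in $[0,1]$ and equal to $1$ near $w_0$. Choose the supports so small that (a) or (b), and $Q\nabla_xS_i\neq0$, hold on $\mathrm{supp}\,\zeta$, and that $\LL V<0$ on $\mathrm{supp}\,\nabla\zeta_1\times\mathrm{supp}\,\zeta_2$. After multiplying $V$ by a constant, $-\LL V\geq2\|S\||\LL\zeta|$. Put $R=\zeta S$, extended by zero.

In case (a), $\LL\|R\|\geq c\zeta\|S\|^{m+1}+\LL V$ on $\{R\neq0\}$, so $(V,R)$ is a ridge. In case (b),
$$\LL(V-R)\leq-\zeta\LL S-|S\LL\zeta|\leq-|\LL R|,$$
so $(V-R,R)$ is a ridge. In both cases $D\geq c\zeta\|S\|^{m+1}\geq c\zeta\|R\|^{m+1}$, and $q>0$ on $\{R=0,\zeta>0\}$. Thus $c\zeta\in\CC_m$, with $U=0$. Hence $\int\zeta(x,y)\,\eta(dx)=0$ for $\eta\in J_y^m$.
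\end{proof}

For example, let $Q$ be invertible and $\bar h=-\nabla_xV$, where locally $V=-(x_1-\lambda(y))^k+\sum_{i\geq2}x_i^2$ with $\lambda\in C^2$ and $k\geq3$ an integer. The corollary applies with $S=x_1-\lambda(y)$ and $m=k-2$.

We turn to integrable fast dynamics. Let $\mathbb T=\R/2\pi\mathbb Z$. Suppose an open set $O\subset\R^{d+s}$ has $C^2$ coordinates $((I,y),\phi)\in O'\times\mathbb T^\nu$, with $O'\subset\R^{d-\nu}\times\R^s$ open, in which \eqref{fastODE} reads
$$\dot I=0,\qquad\dot\phi=\omega(I,y),\qquad\omega\in C^2 .$$
Assume the twist condition: for every $\ell\in\mathbb Z^\nu\setminus\{0\}$, $\nabla_I\langle\ell,\omega\rangle\neq0$ wherever $\langle\ell,\omega\rangle=0$. This holds, for example, if $\partial\omega/\partial I$ has rank $\nu$. Resonant tori may be dense, and each of them carries infinitely many ergodic measures.

\begin{corollary}\label{integrable}
In this setting, let $Q$ be invertible on $O$ and let $b(n)=o(a(n)^{5/3})$. The following holds a.s.\ on the event that all limit points of $w(n)$ lie in $O$. For every limit pair and a.e.\ $t$, $\eta_t$ is the normalized Haar measure $d\phi$ on a single torus. The limit trajectories of $(I(w(n)),y(n))$ solve the ODE
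\begin{equation}\label{avg}
\dot e=\int_{\mathbb T^\nu}\GG I(e,y,\phi)\,d\phi,\qquad\dot y=\int_{\mathbb T^\nu}\bar g(e,y,\phi)\,d\phi,
\end{equation}
and the limit set of this sequence is internally chain transitive for \eqref{avg}.
\end{corollary}

\begin{proof}
Let $\zeta(I,y)\geq0$ be smooth with compact support in $O'$. All products with $\zeta$ are extended by zero outside $O$. For $\ell\neq0$ and $c\in\R$, put
$$R=\zeta\langle\ell,\omega\rangle,\qquad U=\frac{\zeta^2\sin(\langle\ell,\phi\rangle+c)}{R},\qquad\varphi=\zeta\cos(\langle\ell,\phi\rangle+c).$$
Since $R$ is a first integral, $(0,R)$ is a ridge. The function $U$ has a pole of order at most $1$, and $\LL U=\varphi$ on $\{R\neq0\}$. On $\{R=0,\varphi>0\}$ we have $\nabla_xR=\zeta\nabla_x\langle\ell,\omega\rangle\neq0$. So $\varphi\in\CC_1$, and $\kappa_1=5/3$.

The null sets in Theorems \ref{select} and \ref{balance} do not depend on the test functions. We may therefore take $\zeta=1$ near the limit set of the given sample path. Theorem \ref{balance}, applied to the components of $\zeta I$, shows that $\eta_t$ is carried by one torus. Theorem \ref{select} gives $\eta_t(\cos(\langle\ell,\phi\rangle+c))\leq0$ for all $c$ and all $\ell\neq0$. So the Fourier coefficients of $\eta_t$ with $\ell\neq0$ vanish, and $\eta_t$ is Haar measure. The rest follows from the proof of Theorem \ref{main}, whose chains consist of limit trajectories.
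\end{proof}

Finally, we show that \eqref{sep} is sharp. Fix $m\geq1$, let $d=s=2$, and put
$$R=x_1-y_1,\qquad\gamma(e)=\sgn(e)\frac{|e|^m}{1+|e|^m}.$$
Consider \eqref{SA} with no Markov noise, $w(0)=0$, $a(0),b(0)\leq1$, and
\begin{equation}\label{example}
h=\big(0,\ \gamma(R)-|\gamma(R)|x_2\big),\qquad g=(x_2,\ x_2^2-y_2),\qquad M(n)=(\sigma_n,0),\qquad M'(n)=0,
\end{equation}
where the $\sigma_n$ are independent fair signs. The equation for $x_2$ is modeled on Dahl's law of friction \cite{Dahl}. The iterates satisfy $|x_2(n)|\leq1$ and $0\leq y_2(n)\leq1$. Truncating $x_2$ to $[-1,1]$ in \eqref{example} therefore gives globally Lipschitz data with the same iterates.

\begin{theorem}\label{sharp}
The iterates of \eqref{example} are a.s.\ bounded, and the following hold a.s.
\begin{enumerate}
\item[(a)] If $b(n)/a(n)^{\kappa_m}\to0$, then $y_2(n)\to1$.
\item[(b)] If $b(n)/a(n)^{\kappa_m}\to\infty$, then $y_2(n)\to0$.
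\item[(c)] There is a finite $K_m$, depending only on $m$, such that if $\liminf_nb(n)/a(n)^{\kappa_m}\geq K_m$, then $\limsup_ny_2(n)\leq1/2$. In this case the conclusions of Theorems \ref{select} and \ref{main} fail for this $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma(e)=\int_0^e\gamma$ and $\mathcal E_n=\Gamma(R(w(n)))+r(n)x_2(n)^2/2$. Since $\gamma'$ is bounded and $r(n)$ is nonincreasing, Taylor's formula gives
$$\mathcal E_{n+1}\leq\mathcal E_n+a(n)\gamma(R(w(n)))\sigma_{n+1}+Ca(n)^2 .$$
So $\mathcal E_n$ is a.s.\ bounded, and hence so is $R(w(n))$. As $x_1(n)$ converges, $w(n)$ is bounded. In this example $\tw(n)=w(n)$, and we take $Q=\mathrm{diag}(1,0)$.

The function $R$ is a first integral. On a level $R=e\neq0$, the only invariant measure has $x_2=\sgn(e)$. By Theorem \ref{main} with $J^0_y$, limit trajectories of $R(w(n))$ satisfy $\dot e=-\sgn(e)$ a.e.\ on $\{e\neq0\}$. They are bounded on $\R$, so they vanish identically. Thus $R(w(n))\to0$.

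The function $U=2x_2/\gamma(R)$ has a pole of order at most $m$ on the ridge $(0,R)$, where $q=1$. Moreover,
$$\LL U=2(1-\sgn(R)x_2)\geq1-x_2^2 .$$
Hence $1-x_2^2\in\CC_m$. Every bounded trajectory of \eqref{newDI} therefore satisfies $\dot y_2\geq1-y_2$ on $\R$, and so $y_2\geq1$. With Theorem \ref{main}, this proves (a).

For (b) and (c), put $\rho(n)=r(n)^{1/(m+1)}$ and
$$\beta=\limsup_n\frac{a(n)^2}{b(n)\rho(n)}=\limsup_n\Big(\frac{a(n)^{\kappa_m}}{b(n)}\Big)^{(m+2)/(m+1)}<\infty .$$
We use two test functions that depend only on $(R,x_2)$. For large $n$, both possible steps from $w(n)$ have length at most $3a(n)$ and stay in the strip $\{|R|\leq1,\ |x_2|\leq1\}$. Below, $c$ denotes constants for estimates on this strip. They depend only on $m$.

First let
$$N_\rho=\Big((m+1)\Gamma(R)+\rho^{m+1}\big(1+\tfrac{m+1}2x_2^2\big)\Big)^{1/(m+1)} .$$
For $\rho\leq1$, $N_\rho$ is comparable to $|R|+\rho$ on the strip. Since $|\gamma(e)|\leq|e|^m$, $|\gamma'(e)|\leq m|e|^{m-1}$ and $m\geq1$, differentiation gives
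$$\|\nabla N_\rho\|+|\partial_\rho N_\rho|\leq c,\qquad\|\nabla^2N_\rho\|\leq c/\rho .$$
The same bounds hold on any ball with other constants, so $N_{\rho(n)}$ is tame. It tends to zero along the iterates. Using $a(k)\rho(k)^{m+1}=b(k)$, we find
$$a(k)\LL N_{\rho(k)}+b(k)\GG N_{\rho(k)}=-b(k)N_{\rho(k)}^{-m}|\gamma(R)|x_2^2 .$$
Lemma \ref{ito} now gives
\begin{equation}\label{s1}
\sum_Wb(k)N_{\rho(k)}^{-m}|\gamma(R)|x_2^2\leq c\beta\sum_Wb(k)+o(1).
\end{equation}

Next fix a rational $\delta\in(0,1]$ and a smooth $\lambda$ supported in $[-2,2]$, with $\lambda(e)=e$ on $[-1,1]$. The sequence
$$f_n=\delta\rho(n)\,\lambda\big(R/(\delta\rho(n))\big)\,x_2$$
is tame and tends to zero. Write $\lambda'_k=\lambda'(R/(\delta\rho(k)))$. On the strip, for large $k$,
$$\GG f_k=-\lambda'_kx_2^2,\qquad|a(k)\LL f_k|\leq c\,\delta^{m+1}b(k),\qquad\|\nabla^2f_k\|\leq\frac c{\delta\rho(k)} .$$
So Lemma \ref{ito} gives
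\begin{equation}\label{s2}
\sum_Wb(k)\lambda'_kx_2^2\leq c\big(\delta^{m+1}+\beta/\delta\big)\sum_Wb(k)+o(1).
\end{equation}

If $|R|\leq\delta\rho(k)$, then $\lambda'_k=1$. Otherwise $N_{\rho(k)}^{-m}|\gamma(R)|\geq\delta^m/c$. In either case,
$$1\leq\lambda'_k+c\,\delta^{-m}N_{\rho(k)}^{-m}|\gamma(R)| .$$
Combining this with \eqref{s1}, \eqref{s2} and \eqref{transfer}, we get, for every limit pair,
$$\eta_t(x_2^2)\leq c\big(\delta^{m+1}+\beta\delta^{-m}\big)\quad\text{for a.e.\ }t .$$
Since $y_2(\cdot)$ is bounded and $\dot y_2=\eta_t(x_2^2)-y_2$ on $\R$, the same bound holds for $\limsup_ny_2(n)$.

In (b), $\beta=0$, and we let $\delta\to0$. For (c), choose $\delta$ and then $K_m$ so that the bound is at most $1/2$. Then $\eta_t(1-x_2^2)\geq1/2$, so $\eta_t\notin J^m_{y(t)}$ for a.e.\ $t$. The limit trajectories have $y_2\leq1/2$, so they do not solve \eqref{newDI}.
\end{proof}

\section{Extensions and future directions}

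The Markov noise enters only through Lemma \ref{normal}. The results therefore hold on a general state space whenever $\bar F$ is locally Lipschitz and both $F$ and a solution $\hat F$ of the Poisson equation are bounded and Lipschitz in $w$ on bounded sets, uniformly in $z$.

Several questions remain open. We have proved that \eqref{sep} is sharp only for $m\geq1$, and only over the whole class of Lipschitz schemes. Weaker separation may suffice under the special hypotheses of Corollaries \ref{traps} and \ref{integrable}. In particular, the example \eqref{example} relies on a friction that integrable systems do not have. Also, our conditions on $\eta_t$ are necessary ones, and we do not claim that every element of $J^m_y$ occurs. By Theorem \ref{sharp}, any exact description of the selected measures must depend on the step sizes as well as on the drift and the noise.

\begin{thebibliography}{00}

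\bibitem{AKN} Arnold, V.\ I., Kozlov, V.\ V.\ and Neishtadt, A.\ I., 2006. \textit{Mathematical Aspects of Classical and Celestial Mechanics} (3rd ed.), Springer.

\bibitem{AKST} Artstein, Z., Kevrekidis, I.\ G., Slemrod, M.\ and Titi, E.\ S., 2007. ``Slow observables of singularly perturbed differential equations'', \textit{Nonlinearity} 20(11), 2463-2481.

\bibitem{AV} Artstein, Z.\ and Vigodner, A., 1996. ``Singularly perturbed ordinary differential equations with dynamic limits'', \textit{Proceedings of the Royal Society of Edinburgh} 126A, 541-569.

\bibitem{Benaim} Bena\"{\i}m, M., 1999. ``Dynamics of stochastic approximation algorithms'', in \textit{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1-68.

\bibitem{BHS} Bena\"{\i}m, M., Hofbauer, J.\ and Sorin, S., 2005. ``Stochastic approximations and differential inclusions'', \textit{SIAM Journal on Control and Optimization} 44(1), 328-348.

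\bibitem{BMP} Benveniste, A., M\'etivier, M.\ and Priouret, P., 1990. \textit{Adaptive Algorithms and Stochastic Approximations}, Springer.

\bibitem{Borkar2T} Borkar, V.\ S., 1997. ``Stochastic approximation with two time scales'', \textit{Systems and Control Letters} 29(5), 291-294.

\bibitem{BorkarBook} Borkar, V.\ S., 2022. \textit{Stochastic Approximation: A Dynamical Systems Viewpoint} (2nd ed.), Hindustan Book Agency and Springer.

\bibitem{General} Borkar, V.\ S., 2024. ``Stochastic approximation with two time scales: the general case'', arXiv:2412.19872.

\bibitem{Teel} Crisafulli, M.\ F.\ and Teel, A.\ R., 2026. ``Two-timescale asymptotic simulations of hybrid inclusions with applications to stochastic hybrid optimization'', arXiv:2604.03415.

\bibitem{Dahl} Dahl, P.\ R., 1976. ``Solid friction damping of mechanical vibrations'', \textit{AIAA Journal} 14(12), 1675-1682.

\bibitem{Echeverria} Echeverria, P., 1982. ``A criterion for invariant measures of Markov processes'', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 61, 1-16.

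\bibitem{FW} Freidlin, M.\ I.\ and Wentzell, A.\ D., 2003. ``Averaging principle for stochastic perturbations of multifrequency systems'', \textit{Stochastics and Dynamics} 3(3), 393-408.

\bibitem{Karatapanis} Karatapanis, K., 2021. ``One-dimensional system arising in stochastic gradient descent'', \textit{Advances in Applied Probability} 53(2), 575-607.

\bibitem{Karmakar} Karmakar, P.\ and Bhatnagar, S., 2018. ``Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning'', \textit{Mathematics of Operations Research} 43(1), 130-151.

\bibitem{Neveu} Neveu, J., 1975. \textit{Discrete-Parameter Martingales}, North-Holland.

\bibitem{Pemantle} Pemantle, R., 1990. ``Nonconvergence to unstable points in urn models and stochastic approximations'', \textit{The Annals of Probability} 18(2), 698-712.

\bibitem{RS} Robbins, H.\ and Siegmund, D., 1971. ``A convergence theorem for non negative almost supermartingales and some applications'', in \textit{Optimizing Methods in Statistics}, Academic Press, 233-257.

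\bibitem{Yaji} Yaji, V.\ G.\ and Bhatnagar, S., 2020. ``Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise'', \textit{Mathematics of Operations Research} 45(4), 1405-1444.

\end{thebibliography}

\end{document}
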